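# Lasso with Latents, Revisited: One Norm and One Concentration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly correlated covariates can force the Lasso to use far more samples than the sparsity of the signal suggests. Kelner, Koehler, Meka and Rohatgi showed that an efficient rescaling of the covariates repairs this when the correlations come from a few latent variables, and more generally when the covariance is *rescalable*.

We give a short, elementary proof of their theorem, for the same algorithm. Its only outside ingredients are the chi-squared tail bound and the size of a net of the sphere. The proof also works under a weaker hypothesis. As a consequence, the sample complexity for covariances with few outlier eigenvalues improves from quartic to quadratic in the sparsity.

## 1 Introduction

We consider sparse linear regression with a Gaussian design whose covariance is unknown. For $A\succeq0$, write $\|v\|_A=\sqrt{v^\top Av}$.

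**Definition 1.1.** Fix an $n\times n$ matrix $\Sigma\succeq0$, a $k$-sparse vector $w^\star$, and $\sigma\ge0$. A sample is a pair $(X,y)$ with $y=\langle X,w^\star\rangle+\xi$, where $X\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent.

From $m$ independent samples $(X^{(j)},y^{(j)})$, we want an estimate $\hat w$ with small prediction error $\|\hat w-w^\star\|_\Sigma^2$. Kelner, Koehler, Meka and Rohatgi [KKMR24] solve this problem for the following class of covariances.

**Definition 1.2.** The matrix $\Sigma$ is *$(\alpha,h)$-rescalable at sparsity $k$* if, for some diagonal $D\succ0$ and some $L\succeq0$ of rank at most $h$, the matrix $\Gamma=D^{-1/2}\Sigma D^{-1/2}$ satisfies $\Gamma\preceq\alpha I+L$ and

$$\|v\|_2\le\|v\|_\Gamma\quad\text{whenever }\|v\|_1\le32k\|v\|_\infty. \tag{1}$$

We call $\Sigma$ *weakly* $(\alpha,h)$-rescalable if this holds with (1) replaced by its immediate consequence

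$$\|v\|_\infty\le\max\Big\{\|v\|_\Gamma,\ \frac{\|v\|_1}{32k}\Big\}\quad\text{for all }v. \tag{2}$$

For example, a positive diagonal matrix plus a positive semi-definite matrix of rank $h$ is $(1,h)$-rescalable. This is the model with $h$ latent variables.

### 1.1 Upper bounds

The algorithm `RescaledLasso` of [KKMR24], recalled in Section 2, receives only the samples, $k$, and a penalty level $\lambda>0$.

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Let $\Sigma$ be weakly $(\alpha,h)$-rescalable at sparsity $k$, let $\delta\in(0,1)$, and put*

$$R=\lceil\alpha k^2\rceil\log(2n)+h+\log(1/\delta).$$

*If $m\ge CR$ and $k\lambda\ge C\sigma\sqrt{R/m}$, then with probability at least $1-\delta$, `RescaledLasso` runs in time $\operatorname{poly}(n,\log\max_i\Sigma_{ii}/D_{ii})$ and returns $\hat w$ with*

$$\|\hat w-w^\star\|_\Sigma^2\le18k^2\lambda^2.$$

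This contains the main theorem of that paper, [KKMR24, Theorem 1.4], which assumes (1) and has $(\alpha k^2+h)\log(n/\delta)$ in place of $R$. Indeed, $\alpha k^2+h\ge1$, because $h=0$ forces $\alpha\ge\Gamma_{11}\ge1$. Hence $R\le4(\alpha k^2+h)\log(2n/\delta)$.

As in [KKMR24], we treat convex quadratic programs as solvable in polynomial time, and the time bound leaves out the pass over the data that forms their second moments.

The weaker hypothesis gives a better bound when the spectrum has a few outliers.

**Corollary 1.4.** *Let $\Sigma\succ0$ have eigenvalues $\mu_1\le\dots\le\mu_n$. Let $0\le d<n$ and $\kappa=\mu_{n-d}/\mu_{d+1}$. With a larger absolute constant $C$, the guarantee of Theorem 1.3 holds for*

$$R=\lceil\kappa k^2\rceil\log(2n)+kd+\log(1/\delta),$$

*with running time $\operatorname{poly}(n,\log(\mu_n/\mu_1))$.*

The corresponding quantity in [KKMR24, Corollary 1.6] is $(\kappa k^4+k^2d)\log(n/\delta)$. The conditional lower bound of [KKMR24] is a separate result, which we do not revisit.

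### 1.2 Outline

Section 2 describes the algorithm and the idea of the proof, and Section 3 discusses earlier work. Section 4 and Appendix A prove Theorem 1.3. Section 5 is needed only for Corollary 1.4.

## 2 Proof Overview

Write $\hat\Sigma=\frac1m\sum_jX^{(j)}(X^{(j)})^\top$, and let $e_1,\dots,e_n$ be the standard basis.

**Algorithm description.** The procedure `SmartScaling` computes a diagonal matrix $\hat D$ as follows.

1. Set $\hat D=\operatorname{diag}(\hat\Sigma)$.
2. For each $i$, compute $q_i=\min\{\|v\|_{\hat\Sigma}^2:(\hat D^{1/2}v)_i=1,\ \|\hat D^{1/2}v\|_1\le16k\}$.
3. Choose $i$ minimizing $q_i$. If $q_i\le1$, halve $\hat D_{ii}$ and return to step 2. Otherwise output $\hat D$.

`RescaledLasso` then returns any

$$\hat w\in\operatorname*{argmin}_w\ \frac1m\sum_j\big(\langle X^{(j)},w\rangle-y^{(j)}\big)^2+\lambda\|\hat D^{1/2}w\|_1.$$

**One norm.** Choose units in which $D=I$. We measure everything in the norm that appears in (2), and in its empirical counterpart:

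$$N(v)=\max\Big\{\|v\|_\Sigma,\frac{\|v\|_1}{32k}\Big\},\qquad \hat N(v)=\max\Big\{\|v\|_{\hat\Sigma},\frac{\|\hat D^{1/2}v\|_1}{16k}\Big\}.$$

Here $\hat N$ refers to the current value of $\hat D$. The scaling loop preserves $N\le\sqrt2\hat N$, and when it stops, $\|\hat D^{1/2}v\|_\infty\le\hat N(v)$ for all $v$. The Lasso's basic inequality then bounds $\hat N(\hat w-w^\star)$ directly. This controls the $\ell_1$, empirical and population errors at once.

**One concentration bound.** We need to bound both the sampling error of $\hat\Sigma$ and the noise in terms of $N$. On a low-dimensional subspace this is easy, so we write an arbitrary vector as an average of vectors from such subspaces.

Ordinary random sparsification is too costly, because the variances $\Sigma_{ii}$ may be enormous. We therefore project the sparsification error onto $\ker L$, where $\|\cdot\|_\Sigma^2\le\alpha\|\cdot\|_2^2$. This adds only $h$ dimensions to each subspace. The noise adds one more and needs no separate analysis.

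## 3 Related work

**The original proof.** The only earlier proof of the theorem that we know is in [KKMR24, Section 4]. We keep its algorithm, and the induction in our Lemma 4.1 is the one from its Lemma 4.1. The rest of that proof has two parts.

- Its probabilistic part imports a generalization theorem of [ZKSS21], which rests on the Gaussian min-max theorem. It applies this theorem through a spectral splitting that uses the Weyl and Hanson–Wright inequalities. It then treats the noise, the sample variances and the restricted eigenvalue in turn (Lemmas 4.4–4.6 and 4.9 there). Here all of these estimates come from one union bound, proved in full.
- Its deterministic part proves a cone inequality and an $\ell_1$ dichotomy (Lemmas 4.7 and 4.8 there), and then bounds the empirical and population errors against each other. Here this is the single inequality (6).

**Sparsification.** Random sparsification is Maurey's method [Pis81]. Rudelson and Zhou [RZ13] and Oliveira [Oli13] use it to pass from sparse vectors to restricted eigenvalue bounds; see also [LW12]. Their bounds involve the variances of the covariates, which the projection in Lemma 4.2 avoids. Treating a low-rank part separately is in the spirit of the covariance splitting in [ZKSS21, KKMR24].

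**Lasso analysis and reweighting.** Conditions of the form (2), and error bounds under them, appear in the work of Juditsky and Nemirovski [JN11]. The basic inequality is standard [BRT09]. Section 5 uses dyadic weights as in [KKMR24], and counts the coordinates that are heavy in a subspace as in [KKMR23]. It is also related to the coherence-reducing reweighting of [CLM+15].

## 4 The rescaled Lasso

**Notation.** Replace $X$ by $D^{-1/2}X$ and $w^\star$ by $D^{1/2}w^\star$. This turns $\hat D$ into $D^{-1}\hat D$ at every step and $\hat w$ into $D^{1/2}\hat w$. The responses, the values $q_i$ and the prediction error do not change.

We may therefore assume $D=I$. With $N$ and $\hat N$ as in Section 2, the hypotheses become

$$\Sigma\preceq\alpha I+L,\qquad\|v\|_\infty\le N(v)\quad\text{for all }v. \tag{3}$$

We begin with the scaling loop.

**Lemma 4.1.** *Suppose that $\big|\|v\|_{\hat\Sigma}^2-\|v\|_\Sigma^2\big|\le N(v)^2/2$ for all $v$. Then `SmartScaling` stops after at most $\sum_i\log_2(6\Sigma_{ii})$ halvings, and its output satisfies*

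$$N(v)\le\sqrt2\,\hat N(v)\quad\text{and}\quad\|\hat D^{1/2}v\|_\infty\le\hat N(v)\qquad\text{for all }v. \tag{4}$$

*Proof.* The first inequality in (4) holds whenever $\hat D\succeq I/4$. Indeed, if $N(v)=\|v\|_\Sigma$, the hypothesis gives $\|v\|_{\hat\Sigma}^2\ge N(v)^2/2$. Otherwise $N(v)=\|v\|_1/(32k)\le\|\hat D^{1/2}v\|_1/(16k)$.

We show by induction that $\hat D\succeq I/4$ throughout. By (3), $N(e_i)\ge1$, so $N(e_i)^2=\Sigma_{ii}\ge1$. Thus initially $\frac12\le\hat D_{ii}\le\frac32\Sigma_{ii}$. When $\hat D_{ii}$ is about to be halved, some $v$ has $(\hat D^{1/2}v)_i=1$ and $\hat N(v)\le1$. Then

$$\hat D_{ii}^{-1/2}=v_i\le N(v)\le\sqrt2\,\hat N(v)\le\sqrt2,$$

so the entry is still at least $1/4$ after halving. It follows that entry $i$ is halved at most $\log_2(6\Sigma_{ii})$ times.

Finally, a vector violating the second inequality in (4) has a multiple $v$ with $(\hat D^{1/2}v)_i=1$ for some $i$ and $\hat N(v)<1$. Then $q_i<1$, and the loop would not have stopped. ∎

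### 4.1 The good event

Set $s=32^2\lceil\alpha k^2\rceil$, so that $\alpha/s\le(32k)^{-2}$.

**Lemma 4.2.** *Every $v\in\mathbb R^n$ is the mean of a random vector $\tilde v$ such that $\mathbb E\|\tilde v\|_\Sigma^2\le2N(v)^2$ and $\tilde v$ is always an $s$-sparse vector plus an element of $\operatorname{range}L$.*

*Proof.* Assume $v\ne0$. Consider the random vector that equals $\|v\|_1\operatorname{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$, and let $z$ be the average of $s$ independent copies. Then $z$ is $s$-sparse, $\mathbb Ez=v$, and $\mathbb E\|z-v\|_2^2\le\|v\|_1^2/s$.

Let $P$ be the orthogonal projection onto $\ker L$, and put

$$\tilde v=v+P(z-v)=z+(I-P)(v-z).$$

The first expression shows that $\mathbb E\tilde v=v$, and the second has the required form. By (3), $\|Px\|_\Sigma^2\le\alpha\|x\|_2^2$ for all $x$. Hence

$$\mathbb E\|\tilde v\|_\Sigma^2=\|v\|_\Sigma^2+\mathbb E\|P(z-v)\|_\Sigma^2\le\|v\|_\Sigma^2+\frac\alpha s\|v\|_1^2\le2N(v)^2.\qquad∎$$

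Let $\mathcal F$ be the space of linear functions on the span of the support of $(X,\xi)$. Give it the Euclidean norm $\|f\|=(\mathbb Ef^2)^{1/2}$. It contains $f_v=\langle X,v\rangle$, of norm $\|v\|_\Sigma$, and $\xi$, of norm $\sigma$. Writing $f^{(j)}$ for the value of $f$ on sample $j$, define the symmetric bilinear form

$$\Delta(f,g)=\frac1m\sum_jf^{(j)}g^{(j)}-\mathbb E[fg].$$

Both quantities that we need to control are values of this form:

$$\Delta(f_v,f_v)=\|v\|_{\hat\Sigma}^2-\|v\|_\Sigma^2,\qquad\Delta(f_v,\xi)=\frac1m\sum_j\xi^{(j)}\langle X^{(j)},v\rangle.$$

**Lemma 4.3.** *Let $\varepsilon=C_0\sqrt{R/m}$ for a large enough absolute constant $C_0\ge1$, and suppose $\varepsilon\le1$. With probability at least $1-\delta$,*

$$|\Delta(f_v,f_v)|\le\varepsilon N(v)^2\quad\text{and}\quad|\Delta(f_v,\xi)|\le\varepsilon\sigma N(v)\qquad\text{for all }v. \tag{5}$$

*Proof.* For each list $T$ of $2s$ indices from $[n]$, with repetitions allowed, define

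$$V_T=\operatorname{span}\big(\{X_i:i\in T\}\cup\{f_x:x\in\operatorname{range}L\}\cup\{\xi\}\big).$$

There are $n^{2s}$ lists, and $\dim V_T\le2s+h+1$. By the net bound (Lemma A.1) and a union bound,

$$|\Delta(f,g)|\le\tfrac\varepsilon2\|f\|\|g\|\qquad\text{for all }T\text{ and all }f,g\in V_T,$$

except with probability $2n^{2s}9^{2s+h+1}e^{-C_0^2R/128}$. This is at most $\delta$ for large $C_0$, since $\log(2n^{2s}9^{2s+h+1}/\delta)=O(R)$.

Fix a data set in this event and any $v$. Let $\tilde v,\tilde v'$ be independent copies of the vector in Lemma 4.2. The expectations below are over these two vectors only. In every outcome, $f_{\tilde v}$, $f_{\tilde v'}$ and $\xi$ lie in a common $V_T$. By bilinearity and $\mathbb E\|\tilde v\|_\Sigma\le\sqrt2N(v)$,

$$\begin{aligned}
|\Delta(f_v,f_v)|&=|\mathbb E\,\Delta(f_{\tilde v},f_{\tilde v'})|\le\tfrac\varepsilon2\big(\mathbb E\|\tilde v\|_\Sigma\big)^2\le\varepsilon N(v)^2,\\
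|\Delta(f_v,\xi)|&=|\mathbb E\,\Delta(f_{\tilde v},\xi)|\le\tfrac\varepsilon2\,\sigma\,\mathbb E\|\tilde v\|_\Sigma\le\varepsilon\sigma N(v).\qquad∎
\end{aligned}$$

### 4.2 Putting the pieces together

**Proof of Theorem 1.3.** Take $C=4C_0^2$, so that $\varepsilon\le1/2$ and $2\sqrt2\,\varepsilon\sigma\le k\lambda$. Work on the event (5), where Lemma 4.1 applies. Each pass of the loop solves $n$ convex quadratic programs and the Lasso solves one more, which gives the running time.

Let $u=\hat w-w^\star$, $S=\operatorname{supp}(w^\star)$ and $M=\hat N(u)$. Comparing the Lasso objective at $\hat w$ and at $w^\star$, and then using the triangle inequality, gives

$$\begin{aligned}
\|u\|_{\hat\Sigma}^2-2\Delta(f_u,\xi)&\le\lambda\big(\|\hat D^{1/2}w^\star\|_1-\|\hat D^{1/2}\hat w\|_1\big)\\
&\le\lambda\big(2\|\hat D^{1/2}u_S\|_1-\|\hat D^{1/2}u\|_1\big).
\end{aligned}$$

Since $|S|\le k$, (5) and (4) yield

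$$\|u\|_{\hat\Sigma}^2+\lambda\|\hat D^{1/2}u\|_1\ \le\ 2\varepsilon\sigma N(u)+2k\lambda\|\hat D^{1/2}u\|_\infty\ \le\ 3k\lambda M. \tag{6}$$

By the definition of $\hat N$, the left side is at least $\min\{M^2,16k\lambda M\}$. This forces $M\le3k\lambda$. By (4) again,

$$\|u\|_\Sigma^2\le N(u)^2\le2M^2\le18k^2\lambda^2.\qquad∎$$

**Remark 4.4.** The restatement in [KKMR24, Theorem 4.10] has $h\log(24/\delta)$ rather than $h\log(n/\delta)$ in its condition on $\lambda$. Up to absolute constants, Theorem 1.3 covers that form too. This is clear if $\alpha\ge1$. If $\alpha<1$, then $h\ge1$, and (1) forces $\|x\|_1\ge4\|x\|_\infty$ on $\ker L$. The $e_i$ therefore remain at pairwise distance 2 in the unit ball of the quotient $\ell_1^n/\ker L$. Comparing volumes gives $n\le2^h$, so the ceiling in $R$ costs only $O(h)$.

## 5 Weak rescalability with few outlier eigenvalues

Corollary 1.4 follows from Theorem 1.3 and the next lemma. We take a maximal scaling that satisfies (2), and show that it shrinks few coordinates.

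**Lemma 5.1.** *In the setting of Corollary 1.4, $\Sigma$ is weakly $(16\kappa,2049kd)$-rescalable at sparsity $k$, with $\max_i\Sigma_{ii}/D_{ii}\le16\mu_n/\mu_1$.*

*Proof.* Multiplying $\Sigma$ by a scalar, we may assume $\mu_{d+1}=16$. Put $K=32k$, and let $\tau$ be the largest power of two not exceeding $\min\{1,\sqrt{\mu_1}\}$. Call a diagonal matrix $W$ with diagonal entries in $\{1,\frac12,\frac14,\dots,\tau\}$ *valid* if

$$\|Wv\|_\infty\le N_W(v):=\max\{\|v\|_\Sigma,\ \|Wv\|_1/K\}\qquad\text{for all }v.$$

This is condition (2) for $D=W^2$. The matrix $\tau I$ is valid, so we may choose a valid $W$ of largest trace. Set $D=W^2$ and $J=\{i:W_{ii}<1\}$. Since $D_{ii}\ge\tau^2\ge\mu_1/16$, the bound on $\Sigma_{ii}/D_{ii}$ holds.

**Counting the rescaled coordinates.** Let $U$ be the span of the bottom $d$ eigenvectors of $\Sigma$, and let $\Pi$ be the orthogonal projection onto $WU$.

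Fix $i\in J$. Doubling $W_{ii}$ destroys validity. It does not decrease $N_W$, so the violation must occur in coordinate $i$. Hence some $v$ has $N_W(v)=1$ and $|(Wv)_i|>1/2$. As $W$ is valid,

$$\|Wv\|_2^2\le\|Wv\|_\infty\|Wv\|_1\le K.$$

Let $b$ be the orthogonal projection of $v$ onto $U$. Then

$$\|W(v-b)\|_2\le\|v-b\|_2\le\|v\|_\Sigma/4\le1/4.$$

So $x=Wb\in WU$ has $|x_i|>1/4$ and $\|x\|_2\le2\sqrt K$. From $x_i^2=\langle\Pi e_i,x\rangle^2\le\Pi_{ii}\|x\|_2^2$ we get $\Pi_{ii}\ge1/(64K)$. Since $\operatorname{tr}\Pi=d$, it follows that $|J|\le64Kd=2048kd$.

**Spectral upper bound.** Let $\alpha=\mu_{n-d}=16\kappa$. Then $\Sigma\preceq\alpha I+L_0$ for some $L_0\succeq0$ of rank at most $d$. Therefore

$$W^{-1}\Sigma W^{-1}\preceq\alpha I+L,\qquad\text{where }L=\alpha(W^{-2}-I)+W^{-1}L_0W^{-1}.$$

This $L$ is positive semi-definite and has rank at most $|J|+d\le2049kd$. ∎

## A Technical lemma

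We include the standard net argument. It uses two textbook facts:

- For $t\in(0,1)$, $\Pr[|\chi_m^2/m-1|\ge t]\le2e^{-mt^2/8}$ [Wai19, Example 2.11].
- The unit sphere of $\mathbb R^r$ has a $1/4$-net of at most $9^r$ points [Ver18, Corollary 4.2.13].

**Lemma A.1.** *Let $V\subseteq\mathcal F$ be a fixed subspace of dimension at most $r$, and let $\eta\in(0,1)$. With probability at least $1-2\cdot9^re^{-m\eta^2/32}$, we have $|\Delta(f,g)|\le\eta\|f\|\|g\|$ for all $f,g\in V$.*

*Proof.* For a unit vector $f\in V$, the variable $\Delta(f,f)$ has the law of $\chi_m^2/m-1$. So with the stated probability, $|\Delta(f_0,f_0)|\le\eta/2$ at every point $f_0$ of a $1/4$-net of the unit sphere of $V$.

Let $\rho$ be the operator norm of $\Delta$ on $V$. As $\Delta$ is symmetric, $\rho=|\Delta(f,f)|$ for some unit vector $f$. For the nearest net point $f_0$,

$$\rho\le|\Delta(f_0,f_0)|+|\Delta(f-f_0,f+f_0)|\le\eta/2+\rho/2.$$

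Hence $\rho\le\eta$. ∎
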